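# MEAN SHAPES UNDER ISOTROPIC NOISE: AN OBSTRUCTION IN ODD DIMENSIONS AND A CONSISTENT EXTRINSIC MEAN

Claude

*Autonomous unpublished manuscript*

When isotropic normal errors are added to a planar configuration of landmarks, the Veronese–Whitney mean of the resulting shapes is the shape of the configuration, whatever the error variance. It is shown that no continuous distance on Kendall's shape space $\Sigma_m^k$ has this property when $m\ge3$ is odd and $k\ge m+1$. For $m\ge2$ and $k\ge m+2$, an injective equivariant map of $\Sigma_m^k$ into a Hilbert space is then constructed, continuous except at flat shapes, whose extrinsic mean is the true shape under every scale mixture of isotropic normal errors. For reflection shapes the corresponding map is continuous everywhere. The sample mean is strongly consistent. It is asymptotically normal if the true shape is not flat, $k\ge m+4$ and the error scale $\sigma$ has $E\sigma^{-2}<\infty$. A variant allows unknown unequal variances at $k\ge2m+3$ landmarks in general position.

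*AMS 2020 subject classifications.* Primary 62R30; secondary 62H11, 62H12.

*Key words and phrases.* Fréchet mean, extrinsic mean, equivariant embedding, Procrustes analysis, consistency, chirality, reflection principle.

**1. Introduction.** This article asks whether a distance on shape space can be chosen so that the Fréchet mean of noisy copies of an object is the shape of that object. A *template* of $k$ landmarks in $\mathbb R^m$ is perturbed by isotropic normal errors of unknown size, and only the shape of each perturbed copy is recorded. We describe the results first and earlier work afterwards.

For $m=2$ the answer is yes. The extrinsic mean under the Veronese–Whitney embedding, which is the full Procrustes mean, equals the shape of the template at every noise level [Kent and Mardia (1997), Le (1998); see Example 4.1 of Bhattacharya and Patrangenaru (2003)]. For $m=3$ the Procrustes mean does not have this property. But the theory of Bhattacharya and Patrangenaru applies to any distance and any embedding, so one may hope that a different choice would restore it.

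Section 2 shows that no continuous choice does. Let $m$ be odd and $k\ge m+1$, and call a shape *flat* if its landmarks lie in a hyperplane. Suppose a bounded distance, continuous away from flat shapes, gives the correct mean for all templates throughout an interval of noise levels. By Theorem 2.2, all nonflat shapes are then at one and the same distance from their mirror images. A flat shape is its own mirror image, so for $m\ge 3$ such a distance cannot be continuous everywhere (Corollary 2.3). This excludes at once the intrinsic means of all length metrics inducing the usual topology, the extrinsic means of all continuous embeddings, and the corresponding medians. Neither smoothness nor invariance of the distance is assumed. Proposition 2.4 excludes polynomial embeddings for every $m\ge3$, and also when mirror images are identified.

Section 3 shows that, for $k\ge m+2$, this discontinuity is the only price to be paid. Noise distorts the eigenvalues of the Gram matrix of a configuration but not its principal axes, and the same is true of the restriction of the Gram matrix to any plane of contrasts. The axes of all these restrictions together determine the shape up to reflection. Recording them gives a topological embedding of reflection shape space in a Hilbert sphere. One further component records orientation, and it jumps at flat shapes, as it must in odd dimensions. The resulting extrinsic mean is exactly the shape of the template under every scale mixture of isotropic normal errors, with no moment condition (Theorem 3.5).

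Section 4 proves strong consistency of the sample mean for every template. It also proves asymptotic normality for nonflat templates when $k\ge m+4$ and $E\sigma^{-2}<\infty$. Section 5 lets each landmark have its own unknown variance, and obtains a strongly consistent Fréchet mean for templates with $k\ge2m+3$ landmarks in general position.

We turn to earlier work. Shape spaces are due to Kendall (1984), and the perturbation model was developed by Goodall (1991). Lele (1993) showed that Procrustes estimators can be inconsistent for the template, and gave moment estimators of the interlandmark distances. Kent and Mardia (1997) showed that even in the plane consistency can fail without isotropy. Huckemann (2011) studied the discrepancy in three dimensions. Miolane, Holmes and Pennec (2017) and Devilliers, Allassonnière, Trouvé and Pennec (2017) established a bias in general quotient spaces. Those results on Fréchet means concern the quotient distance or its Procrustes variants. Means of reflection shapes based on the Gram matrix were studied by Dryden, Kume, Le and Wood (2008) and Bandulasiri, Bhattacharya and Patrangenaru (2009). I know of no earlier result covering all distances, and of no distance previously shown to give the correct mean shape at all noise levels for $m=3$.

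Several ideas in the proofs are borrowed. Lemma 2.1 combines an envelope argument [Milgrom and Segal (2002)] with an analytic continuation like the one behind the balance law of Magnanini and Sakaguchi (1997). That symmetry protects eigenvectors while eigenvalues are distorted is familiar from robust principal components [Marden (1999)]. The symmetry assumed in Lemma 3.3 is the helicoidal property of Choe and Hoppe (2018). The identification argument of Section 5 is modelled on factor analysis [Anderson and Rubin (1956)].

**2. An obstruction for Fréchet means on shape spaces.** A configuration is an $m\times k$ matrix whose columns, the landmarks, are not all equal. A *contrast* is a vector of $\mathbb R^k$ with sum zero. Applying the configuration to an orthonormal basis of contrasts removes translations and leaves a nonzero $m\times q$ matrix $z$, where $q=k-1$. The matrices of unit Frobenius norm form the *preshape sphere* $S\subset\mathbb R^{mq}$, whose uniform probability measure is written $dx$. The *shape space* is $\Sigma=\Sigma_m^k=S/SO(m)$, and the *reflection shape space* is $S/O(m)$. Continuity and convergence always refer to their quotient topologies.

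We write $[z]$ for the shape of $z/|z|$, and identify functions of shape with invariant functions of $z$. The mirror image of a shape $p$ is $\bar p$. A shape is flat if its matrices have rank less than $m$, which happens exactly when $\bar p=p$. For $q\ge m$ the flat matrices form a closed null set.

The observation is the shape of

$$X=\nu+\sigma Z,\qquad \nu\in S,\quad \sigma>0,\tag{2.1}$$

where $Z$ has independent standard normal entries.

DEFINITION 2.1. A *loss* is a bounded symmetric Borel function $L$ of two shapes, or of two reflection shapes. Its *Fréchet function* is $F(p)=EL(p,[X])$, and the minimizers of $F$ form the *Fréchet mean set*. The loss *recovers $\nu$ at level $\sigma$* if $[\nu]$ belongs to this set.

Fréchet means correspond to $L=\rho^2$ and medians to $L=\rho$, for a distance $\rho$. If $L$ is continuous, sample means approach the mean set almost surely, by the uniform law of large numbers. They are therefore inconsistent for $[\nu]$ unless $L$ recovers $\nu$.

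LEMMA 2.1. *Let $U\subset S$ be open. Suppose that the set of levels at which $L$ recovers every $\nu\in U$ has a limit point in $(0,\infty]$. Then*

$$I_V(f):=\iint L(\nu,x)\{f(\nu\cdot x)\operatorname{div}V(\nu)+f'(\nu\cdot x)\,V(\nu)\cdot x\}\,dx\,d\nu=0\tag{2.2}$$

*for every entire function $f$ and every smooth tangent vector field $V$ on $S$ with compact support in $U$.*

PROOF. Put $\kappa=1/\sigma$. Relative to the standard normal law, $\kappa\nu+Z$ has density $\exp(\kappa\nu\cdot z-\kappa^2/2)$. Since $|Z|$ and $Z/|Z|$ are independent, $X/|X|$ has density $e^{-\kappa^2/2}f_\kappa(\nu\cdot x)$, where

$$f_\kappa(t)=Ee^{\kappa t|Z|}=\sum_{r\ge0}\frac{E|Z|^r}{r!}\,\kappa^rt^r .$$

Fix a level in the given set, and let

$$G(p,\nu)=\int L(p,x)f_\kappa(\nu\cdot x)\,dx,\qquad v(\nu)=\inf_pG(p,\nu).$$

The functions $G(p,\cdot)$ are smooth and uniformly Lipschitz, so $v$ is Lipschitz. For $\nu_0\in U$, the nonnegative function $G(\nu_0,\cdot)-v$ vanishes at $\nu_0$. If $v$ is differentiable at $\nu_0$, it follows that

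$$V(\nu_0)\cdot\nabla v(\nu_0)=\int L(\nu_0,x)f_\kappa'(\nu_0\cdot x)\,V(\nu_0)\cdot x\,dx .$$

By Rademacher's theorem this holds almost everywhere in $U$. Also $v(\nu)=G(\nu,\nu)$ on $U$. Hence $I_V(f_\kappa)=\int\operatorname{div}(vV)\,d\nu=0$.

Since $|I_V(t^r)|\le C(1+r)$, the function

$$\kappa\mapsto I_V(f_\kappa)=\sum_{r\ge0}\frac{E|Z|^r}{r!}\,I_V(t^r)\,\kappa^r$$

is entire. Its zeros have a finite limit point, so $I_V(t^r)=0$ for all $r$. The Taylor series of an entire $f$ converges in $C^1[-1,1]$, and (2.2) follows. □

Although the errors may be small, (2.2) can be applied to functions $f$ concentrated at the antipode $x=-\nu$. When $m$ is odd, the antipode represents the mirror image.

THEOREM 2.2. *Let $m$ be odd and $k\ge m+1$. Let $U\subset\Sigma$ be open and closed under reflection, and let the loss $L$ be continuous at $(p,\bar p)$ for every nonflat $p\in U$. Suppose that the set of levels at which $L$ recovers all shapes in $U$ has a limit point in $(0,\infty]$. Then $L(p,\bar p)$ is constant on the nonflat shapes of each connected component of $U$.*

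PROOF. Regard $U$ as a subset of $S$. This preserves its components, because $SO(m)$ is connected. Since $\det(-I_m)=-1$, the mirror image of $[z]$ is $[-z]$, and $U=-U$.

The loss $L(-p,-x)$ recovers $\nu$ exactly when $L$ recovers $-\nu$. We may therefore replace $L$ by the average of these two losses, which does not change $L(p,-p)$. After this replacement,

$$A(\nu,y)=L(\nu,-y)$$

is symmetric in $\nu$ and $y$.

Take $f(t)=e^{-\eta t}$ in (2.2), with $\eta>0$, and substitute $x=-y$:

$$\iint A(\nu,y)\,e^{\eta\nu\cdot y}\{\operatorname{div}V(\nu)+\eta V(\nu)\cdot y\}\,dy\,d\nu=0 .$$

By the symmetry of $A$, the term $V(\nu)\cdot y$ may be replaced by

$$\tfrac12\{V(\nu)\cdot y+V(y)\cdot\nu\}=-\tfrac12\{V(y)-V(\nu)\}\cdot(y-\nu),$$

where the equality holds because $V$ is tangent to $S$. Let $Y$ have the von Mises–Fisher density proportional to $e^{\eta\nu\cdot y}$. Its normalizing constant does not depend on $\nu$, so

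$$\int E\Big[A(\nu,Y)\Big\{\operatorname{div}V(\nu)-\frac\eta2\big(V(Y)-V(\nu)\big)\cdot(Y-\nu)\Big\}\Big]\,d\nu=0 .\tag{2.3}$$

As $\eta\to\infty$, the vector $\sqrt\eta\,(Y-\nu)$ converges in law to a standard normal vector $\xi$ in $T_\nu S$, and its fourth moment stays bounded. The expression in braces is bounded by $C(1+\eta|Y-\nu|^2)$. It converges in law to $\operatorname{div}V(\nu)-\frac12\xi\cdot\nabla_\xi V$, which has mean $\frac12\operatorname{div}V(\nu)$.

The expectation in (2.3) is thus uniformly bounded. It tends to $\frac12A(\nu,\nu)\operatorname{div}V(\nu)$ if $A$ is continuous at $(\nu,\nu)$, and also if $\nu$ lies outside the support of $V$. These two cases cover almost every $\nu$. By dominated convergence,

$$\int L(\nu,-\nu)\operatorname{div}V(\nu)\,d\nu=0 .$$

So $L(\nu,-\nu)$ has zero distributional gradient in $U$ and is almost everywhere constant on each component. It is continuous at the nonflat points, and the theorem follows. □

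COROLLARY 2.3. *Let $m\ge3$ be odd and $k\ge m+1$. Let $L$ be a continuous loss on $\Sigma$ that vanishes exactly on the diagonal, for instance a positive power of a continuous distance. Let $U$ be a neighborhood of a flat shape. Then at every level $\sigma$, apart from a set with no limit point in $(0,\infty]$, there is a nonempty open set of templates in $U$ that $L$ does not recover.*

PROOF. We may take $U$ to be an open ball, for the quotient distance, about a flat shape $p_0$. It is connected and closed under reflection. If the levels at which all of $U$ is recovered had a limit point in $(0,\infty]$, Theorem 2.2 and continuity would give $L(p,\bar p)=L(p_0,p_0)=0$ throughout $U$. This is false at nonflat shapes. Finally, at a fixed level the recovered templates form a closed set, because the Fréchet function is jointly continuous in $p$ and $\nu$. □

REMARK 2.1. The failure is not confined to nearly flat templates. Theorem 2.2 applies near any pair $p,\bar p$ at which the distance to the mirror image is not locally constant. The obstruction is also specific to Fréchet means with a continuous symmetric loss. It is not a failure of identifiability, as Theorem 3.5 shows for $k\ge m+2$.

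The next result rules out any direct analogue of the Veronese–Whitney map, in even dimensions as well.

PROPOSITION 2.4. *Let $k\ge3$. Let $j:S\to\mathbb R^D$ be a polynomial map that induces an injection either of $\Sigma_m^k$ with $m\ge3$, or of $S/O(m)$ with $m\ge2$. Then the set of levels at which $L(p,x)=|j(p)-j(x)|^2$ recovers every template has no limit point in $(0,\infty]$.*

PROOF. Suppose it has one, and center $j$ so that $\int j\,dx=0$. Lemma 2.1 with $f=1$ shows that $\int L(\nu,x)\,dx$ is constant. Hence $|j|^2$ is constant.

Let $z(\theta)$ have entries $z_{11}=\cos\theta$ and $z_{22}=\sin\theta$, and zeros elsewhere. Changing the sign of the second row, and of the third if $m\ge3$, carries $z(\theta)$ to $z(-\theta)$. So $j(z(\theta))$ is an even trigonometric polynomial $\sum_{r\le s}c_r\cos r\theta$. By injectivity we may take $s\ge1$ and $c_s\ne0$. The coefficient of $\cos2s\theta$ in its squared norm is then $|c_s|^2/2\neq0$, a contradiction. □

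**3. An embedding by principal axes and its extrinsic mean.** In this section and the next, $m\ge2$ and $k\ge m+2$, so that $q>m$. In (2.1) we now allow $\sigma$ to be any positive random variable independent of $Z$. This includes multivariate $t$ and Cauchy errors, and specimens measured with varying precision.

Let $\mathcal W$ be the manifold of orthonormal pairs $w=(a,b)$ in $\mathbb R^q$, with its uniform probability measure $dw$. With $\zeta=a+ib$ and $P=z^tz$, put

$$u(z,w)=\zeta^tP\zeta=|za|^2-|zb|^2+2i\langle za,zb\rangle,\qquad e(z,w)=\frac{u(z,w)}{|u(z,w)|},\tag{3.1}$$

and $e=0$ where $u=0$. Consider the quadratic form $P$ on the plane of $a$ and $b$. Half the argument of $u$ is the angle from $a$ to its major axis, and $|u|$ is the gap between its eigenvalues. Thus $e$ keeps the axis and discards the gap.

For an $m$-element set $I$ of columns, let $z_I$ be the corresponding square submatrix. For nonflat $z$ put

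$$\omega_I(z)=\frac{\det z_I}{\sqrt{\det(zz^t)}} .$$

By the Cauchy–Binet formula $\omega(z)=(\omega_I(z))$ is a unit vector. It represents the oriented row space of $z$ in $\bigwedge^m\mathbb R^q$, and $\omega(\bar p)=-\omega(p)$. For flat $z$ put $\omega(z)=0$.

DEFINITION 3.1. Regard $L^2(\mathcal W;\mathbb C)$ as a real Hilbert space. The *principal axes maps* are

$$J_0(z)=e(z,\cdot),\qquad J(z)=\big(J_0(z),\ \omega(z),\ \mathbf 1\{z\text{ is flat}\}\big).$$

The map $J_0$ depends only on reflection shape, and $J$ only on shape. The *extrinsic mean* for $J$ is the Fréchet mean for the loss $\|J(p)-J(x)\|^2$, and similarly for $J_0$.

LEMMA 3.1. *Let $P$ and $P'$ be real symmetric $q\times q$ matrices, with $q\ge3$ and $P$ not a multiple of the identity. Then $\zeta^tP\zeta\ne0$ for almost every $w$. If $\zeta^tP'\zeta/\zeta^tP\zeta$ is real for almost every $w$, then this ratio is a constant $c$, and $P'=cP+c'I_q$ for some real $c'$.*

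PROOF. If a symmetric matrix $B$ satisfies $a^tBb=0$ for all orthonormal pairs, then every nonzero vector is an eigenvector, and $B$ is a multiple of the identity. So $\zeta^tP\zeta$ is a nonzero real analytic function on the connected manifold $\mathcal W$. This proves the first claim.

The positive multiples of the vectors $a+ib$ form the connected complex manifold $\{\zeta\ne0:\zeta^t\zeta=0\}$. On it the ratio is holomorphic and real wherever it is defined. It therefore equals a constant $c$ on some nonempty open set. By the identity theorem, $\zeta^t(P'-cP)\zeta$ vanishes on the whole manifold. Taking imaginary parts shows that $P'-cP$ is a multiple of the identity. □

PROPOSITION 3.2. (a) *$J_0$ is a homeomorphism of $S/O(m)$ onto a subset of the unit sphere of $L^2(\mathcal W;\mathbb C)$.*

(b) *$J$ is injective on $\Sigma$, and $\|J\|^2=2$. Its restriction to the nonflat shapes is a homeomorphism onto its image.*

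(c) *Both maps are equivariant under the right action of $O(q)$. In particular, the distances they induce are unchanged by a relabelling of the landmarks.*

PROOF. (a) The matrix $P=z^tz$ is nonzero and singular, so it is not a multiple of the identity. By Lemma 3.1, $|e(z,w)|=1$ for almost every $w$, and dominated convergence shows that $J_0$ is continuous.

Suppose $J_0(z')=J_0(z)$ with $z,z'\in S$. Lemma 3.1 gives $P'=cP+c'I_q$ with $c>0$. Both Gram matrices have smallest eigenvalue zero, so $c'=0$. Both have trace one, so $c=1$. Hence $z'\in O(m)z$. Since $S/O(m)$ is compact, (a) follows.

(b) By (a), $J_0(p)$ determines the pair $\{p,\bar p\}$, and $\omega$ distinguishes its members when they differ. The map $\omega$ is continuous at nonflat shapes. If $J(p_n)\to J(p)$ with $p$ nonflat, the only possible limit points of $p_n$ are $p$ and $\bar p$, and $\omega$ excludes the second.

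(c) For $O\in O(q)$ we have $e(zO,w)=e(z,Ow)$, and $dw$ is invariant. The vector $\omega$ transforms by an orthogonal map of $\bigwedge^m\mathbb R^q$. □

The expectations of $e$ and $\omega$ are controlled by a reflection principle in which the mirror may depend on the point where it is hit.

LEMMA 3.3. *Let $h$ be a continuous function on a Euclidean space, and let $f$ be a bounded Borel function with $fh>0$ wherever $h\ne0$. Suppose every zero $\beta$ of $h$ is fixed by some linear isometry $T$ with $f\circ T=-f$. Let $Z$ be standard normal. Then, for every point $\alpha$ and every constant $\sigma>0$,*

$$\operatorname{sign}Ef(\alpha+\sigma Z)=\operatorname{sign}h(\alpha).$$

PROOF. If $h(\beta)=0$, then $\beta+sZ$ and $T(\beta+sZ)$ have the same law. Hence $Ef(\beta+sZ)=0$ for all $s\ge0$.

Now let $h(\alpha)\ne0$. Start a Brownian motion $B$ at $\alpha$, and let $\tau$ be its hitting time of $\{h=0\}$. With $t=\sigma^2$, the strong Markov property and the preceding paragraph give

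$$Ef(B_t)=E[f(B_t);\ \tau>t].$$

The event $\{\tau>t\}$ has positive probability, and on it $f(B_t)$ has the strict sign of $h(\alpha)$. □

PROPOSITION 3.4. *Under* (2.1) *there are nonnegative numbers $\lambda(w)$ and $\lambda_1$ such that*

$$E\,e(X,w)=\lambda(w)\,e(\nu,w),\qquad E\,\omega(X)=\lambda_1\,\omega(\nu).\tag{3.2}$$

*They can be chosen so that $\lambda(w)>0$ exactly when $u(\nu,w)\ne0$, and $\lambda_1>0$ exactly when $\nu$ is nonflat. If $E\sigma^{-2}<\infty$, then also*

$$\lambda(w)\le|u(\nu,w)|\,E\sigma^{-2}.\tag{3.3}$$

PROOF. By conditioning we may assume that $\sigma$ is constant. The variable $e(X,w)$ is a function of $(y_1,y_2)=(Xa,Xb)$, which is isotropic normal in $\mathbb R^m\times\mathbb R^m$. We check that Lemma 3.3 applies to its real and imaginary parts.

For $f=\operatorname{Im}e$, take $h=\langle y_1,y_2\rangle$. If $\beta_1\perp\beta_2$, choose $R\in O(m)$ with $R\beta_1=\beta_1$ and $R\beta_2=-\beta_2$. The isometry

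$$T(y_1,y_2)=(Ry_1,-Ry_2)\tag{3.4}$$

fixes $\beta$ and changes $u$ to $\bar u$.

For $f=\operatorname{Re}e$, take $h=|y_1|^2-|y_2|^2$. If $|\beta_1|=|\beta_2|$, choose $R\in O(m)$ interchanging $\beta_1$ and $\beta_2$. The isometry $T(y_1,y_2)=(Ry_2,Ry_1)$ fixes $\beta$ and changes $u$ to $-\bar u$.

Replacing $\zeta$ by $e^{i\theta}\zeta$ multiplies $u(z,w)$ by $e^{2i\theta}$ for all $z$. So we may assume that $u(\nu,w)$ is real and nonnegative. Lemma 3.3 then shows that $E\,e(X,w)$ is real and has the sign of $u(\nu,w)$. This proves the first identity.

For (3.3), rotate $\mathbb R^m$ so that $\nu a=s_1\varepsilon_1$ and $\nu b=s_2\varepsilon_2$, where $\varepsilon_1,\varepsilon_2$ are coordinate vectors and $s_1\ge s_2\ge0$. For real $s$, let $\ell(s)$ be the expectation of $\operatorname{Re}e$ when $(y_1,y_2)$ has mean $(s\varepsilon_1,s_2\varepsilon_2)$. Then $\ell(s_1)=\lambda(w)$ and $\ell(s_2)=0$. Reflecting the first coordinate of $\mathbb R^m$ shows that $\ell$ is even, and differentiating the normal density gives $|\ell''|\le2\sigma^{-2}$. Thus $|\ell'(s)|\le2\sigma^{-2}|s|$, and

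$$\lambda(w)\le\sigma^{-2}(s_1^2-s_2^2)=\sigma^{-2}|u(\nu,w)|.$$

For $\omega$, use equivariance to assume that the last $q-m$ columns of $\nu$ vanish. If $I$ contains one of these columns, changing its sign preserves the law of $X$ and reverses $\omega_I$. So $E\omega_I(X)=0=\omega_I(\nu)$.

It remains to treat $I=\{1,\dots,m\}$. Take $f=\omega_I$ and $h=\det z_I$. If $h(\beta)=0$, there is a unit vector $v$ supported on $I$ with $\beta v=0$. The isometry $z\mapsto z(I_q-2vv^t)$ fixes $\beta$, preserves $zz^t$ and reverses $\det z_I$. By Lemma 3.3, $E\omega_I(X)$ has the sign of $\omega_I(\nu)$. □

THEOREM 3.5. *Let $m\ge2$ and $k\ge m+2$. For every template $\nu$ and every law of $\sigma>0$, the extrinsic mean of $[X]$ for $J$ is unique and equals $[\nu]$. The extrinsic mean of the reflection shape of $X$ for the continuous embedding $J_0$ is unique and equals the reflection shape of $\nu$.*

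PROOF. Since $\|J\|^2=2$, we have $F(p)=4-2\langle J(p),EJ(X)\rangle$. The matrix $X$ is almost surely nonflat, so (3.2) gives

$$F(p)-F([\nu])=\int\lambda(w)\,|e(p,w)-e(\nu,w)|^2\,dw+2\lambda_1\{1-\langle\omega(p),\omega(\nu)\rangle\}.\tag{3.5}$$

Both terms are nonnegative, and $\lambda>0$ almost everywhere. By Proposition 3.2(a), the first term vanishes only when $p$ is $[\nu]$ or its mirror image. If these two differ, the second term equals $4\lambda_1>0$ at the mirror image. For $J_0$ the same computation gives the first term alone. □

REMARK 3.1. Every nonflat shape satisfies $\|J(p)-J(\bar p)\|=2$. For odd $m$, Theorem 2.2 shows that this constancy is forced. Thus in three dimensions, with at least five landmarks, a continuous distance giving the correct mean at all noise levels exists for reflection shapes and does not exist for shapes.

**4. Large sample theory of the extrinsic sample mean.** Let $X_1,X_2,\dots$ be independent copies of $X$, and put

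$$\bar J_n=\frac1n\sum_{i=1}^nJ(X_i),\qquad F_n(p)=\frac1n\sum_{i=1}^n\|J(p)-J(X_i)\|^2=4-2\langle J(p),\bar J_n\rangle .$$

The function $F_n$ depends only on the observed shapes. Because $J$ jumps at flat shapes, we allow approximate minimizers.

THEOREM 4.1. *Under the hypotheses of Theorem* 3.5, *almost surely, every sequence $\hat p_n$ with $F_n(\hat p_n)-\inf F_n\to0$ converges to $[\nu]$. If $\nu$ is nonflat, then almost surely $F_n$ attains its infimum for all large $n$. For $J_0$, sample means always exist and converge almost surely to the reflection shape of $\nu$.*

PROOF. By the strong law in a separable Hilbert space,

$$\sup_p|F_n(p)-F(p)|\le2\sqrt2\,\|\bar J_n-EJ(X)\|\to0\qquad\text{almost surely.}$$

So $F(\hat p_n)\to F([\nu])$. The first term of (3.5) is continuous on the compact space $\Sigma$, and hence every limit point of $\hat p_n$ is $[\nu]$ or its mirror image. If these differ, the second term is continuous and positive at the mirror image, which excludes it.

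If $\nu$ is nonflat, choose a compact neighborhood $K$ of $[\nu]$ consisting of nonflat shapes. The same argument shows that $\inf_{\Sigma\setminus K}F>F([\nu])$. For large $n$ the infimum of $F_n$ is therefore its infimum over $K$, where it is continuous. The case of $J_0$ uses only the first term of (3.5). □

The nonflat shapes form a smooth manifold of dimension $d=mq-1-m(m-1)/2$. For nonflat $\nu$, take smooth coordinates $\theta\in\mathbb R^d$ centered at $[\nu]$. Write $u_\theta(w)$, $e_\theta(w)$ and $\omega_\theta$ for the values of $u$, $e$ and $\omega$ at a preshape with coordinates $\theta$. Let $\dot e(w)$ and $\dot\omega$ be the differentials at $\theta=0$; the first exists whenever $u_0(w)\ne0$. Define a symmetric matrix $H$ and a vector $\psi(x)$ by

$$\theta^tH\theta=\int\lambda(w)\,|\dot e(w)\theta|^2\,dw+\lambda_1|\dot\omega\theta|^2,$$

$$\theta^t\psi(x)=\int\operatorname{Re}\big\{\overline{e(x,w)}\;\dot e(w)\theta\big\}\,dw+\langle\omega(x),\dot\omega\theta\rangle .$$

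THEOREM 4.2. *Let $m\ge2$ and $k\ge m+4$. Assume that $\nu$ is nonflat and $E\sigma^{-2}<\infty$. Then $H$ is finite and positive definite, and $\psi$ is bounded. The coordinates $\hat\theta_n$ of any measurable choice of minimizer of $F_n$, defined arbitrarily when there is none in the chart, satisfy*

$$\sqrt n\,\hat\theta_n\ \xrightarrow{\ \mathcal L\ }\ N\big(0,\ H^{-1}\operatorname{Cov}\{\psi(X)\}\,H^{-1}\big).$$

PROOF. We first show that

$$\int|u_0(w)|^{-1}\,dw<\infty .\tag{4.1}$$

For $q\ge m+2$, an $m\times2$ block $B$ of a uniformly distributed orthogonal $q\times q$ matrix has density proportional to $\det(I_2-B^tB)^{(q-m-3)/2}$ on $\{B^tB<I_2\}$ [Eaton (1989), Chapter 7]. Here $q\ge m+3$, so this density is bounded. Since $\nu$ has rank $m$, the vector $y=\nu\zeta\in\mathbb C^m$ has a bounded density with compact support. Now $u_0=\sum_jy_j^2=st+c$, where $s=y_1+iy_2$, $t=y_1-iy_2$, and $c$ depends on the other coordinates. The integral of $|st+c|^{-1}$ over a bounded set of $s\in\mathbb C$ is at most $C/|t|$, uniformly in $c$. This bound is locally integrable in $t\in\mathbb C$, which proves (4.1).

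For small $\theta$,

$$|e_\theta-e_0|\le\frac{2|u_\theta-u_0|}{|u_0|}\le\frac{C|\theta|}{|u_0|},\tag{4.2}$$

and the last bound also holds for $|\dot e\theta|$. By (4.1), $\psi$ is bounded. By (3.3), $\lambda|e_\theta-e_0|^2\le C|\theta|^2/|u_0|$. So $H$ is finite, and dominated convergence in (3.5) gives

$$F(\theta)-F(0)=\theta^tH\theta+o(|\theta|^2).\tag{4.3}$$

Suppose $\theta^tH\theta=0$, and let $\dot P$ be the derivative of the Gram matrix $P$ in the direction $\theta$. We have

$$\dot e\theta=i\,e_0\operatorname{Im}\frac{\zeta^t\dot P\zeta}{\zeta^tP\zeta},$$

so Lemma 3.1 gives $\dot P=cP+c'I_q$. For a nonzero $v\in\ker P$, the function $z\mapsto|zv|^2$ has a minimum at $\nu$. Hence $v^t\dot Pv=0$ and $c'=0$. The trace is constant on $S$, so $c=0$ too. Finally, $\dot z^t\nu+\nu^t\dot z=0$ forces $\dot z=A\nu$ with $A$ skew, since $\nu$ has rank $m$. This is a direction along the orbit, so $\theta=0$. Thus $H$ is positive definite.

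The derivative of a unit vector is orthogonal to it, so (3.2) gives $E\psi(X)=0$. Put $\Psi_n=n^{-1/2}\sum_{i\le n}\psi(X_i)$. Let $\xi_n(w)$ and $\xi_n'$ be the first two components of $\sqrt n\{\bar J_n-EJ(X)\}$. Then $E|\xi_n(w)|\le1$ and $E|\xi_n'|\le1$. Define

$$r_\delta(w)=\sup_{0<|\theta|\le\delta}\frac{|e_\theta(w)-e_0(w)-\dot e(w)\theta|}{|\theta|}.$$

By (4.1), (4.2) and dominated convergence, $\int r_\delta\,dw\to0$ as $\delta\to0$. For $|\theta|\le\delta$,

$$\Big|\sqrt n\,\big\langle J(\theta)-J(0),\,\bar J_n-EJ(X)\big\rangle-\theta^t\Psi_n\Big|\le|\theta|\Big\{\int r_\delta|\xi_n|\,dw+C\delta|\xi_n'|\Big\}.$$

The expectation of the expression in braces tends to zero with $\delta$, uniformly in $n$. Together with (4.3), this shows that every random sequence $\theta_n\to0$ in probability satisfies

$$F_n(\theta_n)-F_n(0)=\theta_n^tH\theta_n-2n^{-1/2}\theta_n^t\Psi_n+o_P\big(|\theta_n|^2+n^{-1/2}|\theta_n|\big).\tag{4.4}$$

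By Theorem 4.1, (4.4) applies to $\hat\theta_n$. Its left side is then nonpositive with probability tending to one, so $\hat\theta_n=O_P(n^{-1/2})$. Apply (4.4) also to $\tilde\theta_n=n^{-1/2}H^{-1}\Psi_n$ and subtract. Minimality of $\hat\theta_n$ gives

$$(\hat\theta_n-\tilde\theta_n)^tH(\hat\theta_n-\tilde\theta_n)\le o_P(n^{-1}).$$

Hence $\sqrt n\,\hat\theta_n=H^{-1}\Psi_n+o_P(1)$, and the central limit theorem completes the proof. □

**5. Landmarks with unequal variances.** Some landmarks are located more accurately than others. The symmetry (3.4) does not require $y_1$ and $y_2$ to have the same variance, and this allows the construction to be adapted. We return to $m\times k$ configurations, and suppose that the columns of $X$ are

$$\nu_i+\sigma_iZ_i,\qquad i=1,\dots,k.\tag{5.1}$$

The $Z_i$ are independent standard normal vectors in $\mathbb R^m$. The vector $(\sigma_1,\dots,\sigma_k)$ has positive entries and is independent of the $Z_i$, and its law is otherwise arbitrary.

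Let $k\ge2m+3$. Choose a set $A$ of $m+2$ landmarks uniformly at random. Then choose independent uniform unit contrasts $a$ and $b$, supported on $A$ and on its complement respectively. Let $c$ be a $k\times m$ matrix whose columns are independent uniform unit contrasts. For a configuration $x$ put

$$g(x)=\operatorname{sign}\langle xa,xb\rangle,\qquad\chi(x)=\operatorname{sign}\det(xc),$$

and define

$$\rho_*^2(p,x)=\Pr\{g(p)\ne g(x)\}+\Pr\{\chi(p)\ne\chi(x)\},$$

where the probabilities refer to $(A,a,b,c)$. This is a pseudodistance on $\Sigma$. Up to a constant factor, it is induced by mapping $x$ to the indicator functions of the three possible values of each sign, in an $L^2$ space.

THEOREM 5.1. *Let $m\ge2$ and $k\ge2m+3$, and suppose that any $m+1$ landmarks of $\nu$ are affinely independent. Under* (5.1), *the Fréchet mean of $[X]$ for the loss $\rho_*^2$ is unique and equals $[\nu]$. For independent copies of $X$, almost surely, every sequence of shapes that minimizes the sample Fréchet function to within $o(1)$ converges to $[\nu]$.*

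PROOF. Fix $(A,a,b,c)$, with $c$ of rank $m$, and condition on the $\sigma_i$. The vectors $Xa$ and $Xb$ are independent and isotropic normal. Dividing each by its standard deviation does not change $g$, so Lemma 3.3 applies with the symmetry (3.4).

Next let $D=\operatorname{diag}(\sigma_i^2)$. The matrix $Xc\,(c^tDc)^{-1/2}$ has independent normal entries of unit variance, and its determinant has sign $\chi(X)$. A singular square matrix is fixed by the reflection in a hyperplane containing its columns, so Lemma 3.3 applies again. After averaging over the $\sigma_i$,

$$\operatorname{sign}Eg(X)=g(\nu),\qquad\operatorname{sign}E\chi(X)=\chi(\nu).$$

The signs $g(X)$ and $\chi(X)$ are almost surely nonzero, and $g(\nu)$ and $\chi(\nu)$ are nonzero for almost every $(A,a,b,c)$. Therefore

$$F(p)-F(\nu)\ge\int|Eg(X)|\,\mathbf 1\{g(p)\ne g(\nu)\}+\int|E\chi(X)|\,\mathbf 1\{\chi(p)\ne\chi(\nu)\},\tag{5.2}$$

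where the integrals are over $(A,a,b,c)$ and both weights are positive almost everywhere.

For each fixed $(A,a,b,c)$, the sample frequencies of the values of $g$ and $\chi$ converge almost surely. By Fubini's theorem and dominated convergence, the sample Fréchet function converges to $F$ uniformly, almost surely. Both assertions will therefore follow if we show that $F(p_n)\to F(\nu)$ implies $[p_n]\to[\nu]$.

For such a sequence, (5.2) shows that $g(p_n)\to g(\nu)$ and $\chi(p_n)\to\chi(\nu)$ in measure. Fix $A$, and consider the bilinear forms

$$\Phi(a,b)=\langle\nu a,\nu b\rangle,\qquad\Phi_n(a,b)=\langle p_na,p_nb\rangle$$

on the contrasts supported on $A$ and on its complement. Each of these two sets has at least $m+1$ landmarks. So $\nu$ maps both spaces of contrasts onto $\mathbb R^m$, and $\Phi$ has rank $m\ge2$.

For large $n$ we have $\Phi_n\ne0$, and every limit point $\Phi'$ of $\Phi_n/\|\Phi_n\|$ satisfies $\Phi'\Phi\ge0$ everywhere. Thus $\Phi'(a,\cdot)$ is a nonnegative multiple of $\Phi(a,\cdot)$ whenever the latter is nonzero. If $\Phi(a,\cdot)$ and $\Phi(a',\cdot)$ are independent, evaluation at $a+a'$ shows that the two multiples agree. Since the rank is at least two, they all agree. Hence

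$$\Phi_n/\|\Phi_n\|\to\Phi/\|\Phi\|.\tag{5.3}$$

In particular $\Phi_n$ eventually has rank $m$. Its left kernel is then the line of affine relations among the landmarks of $p_n$ in $A$, and this line converges to the corresponding line for $\nu$. Take $A=\{1,\dots,m+1,i\}$ for each $i>m+1$. The relation for $\nu$ has a nonzero coefficient at $i$. So the first $m+1$ landmarks of $p_n$ are eventually affinely independent, and the barycentric coordinates of the other landmarks converge to those in $\nu$. Up to translation, therefore, $p_n=T_n\nu_n$ with $T_n$ invertible and $\nu_n\to\nu$.

Let $G$ be a limit point of $T_n^tT_n/\|T_n^tT_n\|$. The form $\langle G\nu a,\nu b\rangle$ is nonzero, and by (5.3) it is a positive multiple of $\Phi$. So $G$ is a positive multiple of the identity. After rescaling, all limit points of $T_n$ are thus orthogonal. The convergence of $\chi(p_n)$ forces their determinants to be $+1$. Hence $[p_n]\to[\nu]$. □

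REMARK 5.1. Two cases are not settled here. For even $m\ge4$, Theorem 3.5 and Proposition 2.4 both apply, but they do not decide whether the discontinuity at flat shapes can be removed. For simplices, where $k=m+1$, the obstruction of Section 2 holds but the construction of Section 3 does not apply. The new sample means must also be found by numerical minimization, and no claim is made about their computational cost or their efficiency.
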